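# DeDG: Debiased Discrepancy Bounds for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for Domain Generalization (DG) estimate the error on an unseen domain by a weighted sum of empirical source errors. With $n$ examples per source, such plug-in bounds can be off by order $n^{-1/2}$ on some mixture of the sources, even when the sources are identical and the mixture is spread over a constant fraction of them. We prove a bound that passes this barrier. It replaces the discrepancy term in the main theorem of Dayal et al. (MADG, 2023) by a *debiased discrepancy*, and it holds for all classifiers and all unseen domains at once. For $N$ sources, complexity $d$, and a mixture uniform on $s$ sources, its remainder has order
$$\sqrt{\frac{d}{sn}+\frac1n\log\Big(1+\frac{\sqrt{dN}}{s}\Big)}.$$
When $N\gg d$, this improves on all plug-in bounds by a factor of up to $(N/d)^{1/4}$. We prove a matching lower bound that applies to every data-dependent bound. We also give an adversarial learning rule with the minimax rate when the sources share an optimal classifier.

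## 1 Introduction

A classifier is often deployed on data unlike its training data. Domain adaptation uses a sample from the new domain to correct for this. In DG no such sample exists, so a useful guarantee must cover every domain that might appear.

Dayal et al. [1] compare the unseen domain with a mixture $\pi$ of the sources. In the notation of Section 3, their Theorem 3 reads
$$\mathrm{err}_{U}(h_f)\le \hat e_\pi(f)+\hat\epsilon+\gamma+\lambda+\frac{2k^2}{\rho}\sum_i\pi_i\mathfrak R_{n_i,\mathcal D_i}(\Pi_1\mathcal F)+\cdots.\tag{1}$$
Here $\hat\epsilon$ is the largest empirical margin disparity discrepancy (MDD) between two sources. The omitted terms are two Rademacher complexities of $\Pi_{\mathcal H}\mathcal F=\{x\mapsto f'(x,h_f(x))\}$ and confidence terms of order $n_i^{-1/2}$. None of the sampling terms decreases as sources are added.

Pooling the samples [4] repairs this only in part. Among many sources, some look easier than they are and some look harder, and $\hat e_\pi$ inherits the error whenever $\pi$ favors them. We instead measure how much of the spread of the source errors exceeds sampling noise.

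Our contributions are as follows. (i) We prove a generalization bound with a debiased discrepancy, assuming nothing about the source distributions (Theorem 1). (ii) We show that its remainder is optimal (Theorem 2). (iii) We give a minimax optimal adversarial learning rule (Theorem 3). (iv) We prove a concentration inequality for thresholded sums that needs only a Rademacher complexity bound and loses no logarithmic factor (Lemma 2).

For $n_i=n$ and $\pi$ uniform on $s$ sources, the remainders compare as follows.

| Result | Order of $n\times(\text{remainder})^2$ |
|---|---|
| Dayal et al. [1] | does not decrease with $s$ |
| Mohri et al. [4], over all mixtures | $(d+N\log(Nn))/s$ |
| Theorem 1, plug-in branch | $d/s+\log(1+N/s)$ |
| **Theorem 1, debiased branch** | $d/s+\log(1+\sqrt{dN}/s)$ |
| **Theorem 3, learning rule** | $d/s+\log(1+dN/s^2)$ |

## 2 Related Work

We first discuss theory for DG and multiple sources. Albuquerque et al. [2] bounded the unseen error through the convex hull of the sources, and [1] combined that idea with the MDD of Zhang et al. [3]. Sicilia et al. [5] enlarged the hull. The closest statistical result is that of Mohri, Sivek and Suresh [4], whose pooled plug-in bound pays a covering number of the set of mixtures. Krueger et al. [6] penalize the variance of the source risks, and our discrepancy is a debiased, multiscale version of that variance. Hanneke and Kpotufe [7] and Hanneke and Xu [8] prove limits on adaptation to one target when the sources share an optimal classifier. Theorem 3 uses that assumption but treats all mixtures simultaneously.

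Several ideas come from Gaussian sequence models. The exponent $1/4$ appears in Li's confidence balls [9]. Debiased thresholded sums, and second-moment lower bounds with sparse priors, are used by Collier, Comminges and Tsybakov [10]. A transition at $s=\sqrt{dN}$ appears in an upper bound of Collier and Dalalyan [11]. The sorted weights below are those of the Slope estimator [12]. Our additional task is to control these statistics uniformly over a hypothesis class, under unknown and different distributions. Passing from Rademacher complexity to covers through the fat-shattering dimension follows Srebro et al. [13]. We avoid the logarithmic loss of that method by using covers only to locate the large coordinates.

## 3 Preliminaries

Let $\mathcal F$ be a class of scoring functions for $k$ labels, taken countable to avoid measurability questions. Put
$$h_f(x)=\arg\max_yf(x,y),\qquad \rho_f(x,y)=\tfrac12\big(f(x,y)-\max_{y'\ne y}f(x,y')\big).$$
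The margin loss is $\ell_f=\Phi_\rho\circ\rho_f$, where $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$. We write $\mathrm{err}$ for the 0-1 error.

Source $\mathcal D_i$, $i\le N$, supplies examples $z_{i1},\dots,z_{in_i}$, and all examples are independent. We take $n_i$ even, discarding one example if needed. Let $e_i(f)$ and $\hat e_i(f)$ be the expected and empirical margin losses. For a probability vector $\pi$, put
$$\mathcal D_\pi=\sum_i\pi_i\mathcal D_i,\quad e_\pi=\sum_i\pi_ie_i,\quad \hat e_\pi=\sum_i\pi_i\hat e_i,\quad v=(\pi_i/\sqrt{n_i})_{i\le N}.$$
The pooled weights are $\alpha_i=n_i/n_{\rm tot}$, where $n_{\rm tot}=\sum_in_i$.

For an unseen domain $U$, the MDD and the ideal loss are
$$\gamma=\sup_{f'\in\mathcal F}(\mathbb E_U-\mathbb E_{\mathcal D_\pi})\,\ell_{f'}(x,h_f(x)),\qquad \lambda=\inf_{f'\in\mathcal F}\big(e_\pi(f')+\mathbb E_U\ell_{f'}\big).$$
MDD is asymmetric, and we use the order of arguments required by [3].

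**Definition 1.** For a real-valued class $\mathcal G$ and independent uniform signs $\sigma_j$, let
$$W(\mathcal G)=\sup_{z_1,\dots,z_{n_{\rm tot}}}\ \sup_{\|a\|_2\le1}\ \mathbb E\sup_{g\in\mathcal G}\sum_j\sigma_ja_jg(z_j).$$

This is a weighted worst-case Rademacher complexity. Write $W=W(\{\ell_f\})$. The loss is $(\sqrt2\rho)^{-1}$-Lipschitz in the score vector, so Maurer's contraction inequality [14] gives
$$W\le(k/\rho)\,W(\Pi_1\mathcal F),\qquad \Pi_1\mathcal F=\{x\mapsto f(x,y)\}.$$
For kernel scores with weight norms at most $B$ and feature norms at most $R$, we have $W(\Pi_1\mathcal F)\le BR$.

Before seeing the data, fix a finite partition $\mathcal P$ of $\mathcal F$, and let $[f]$ be the cell containing $f$. A single cell is allowed. The symbols $C,c,K_0,K_1,K_2$ denote positive absolute constants, of which $C,c$ may change between lines. Given $\delta\in(0,1)$, fix an integer
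$$d\ge W^2+\log|\mathcal P|+\log(K_0/\delta)+N/\min_in_i,\tag{2}$$
and put $M=\min\{N,\lceil\sqrt{dN}\rceil\}$.

For $x\in\mathbb R^N$, let $x^*$ be the decreasing rearrangement of $(|x_i|)$, and let $\|x\|_{(m)}^2=\sum_{i\le m}(x_i^*)^2$. Our remainders are
$$\Omega_m(v)=\sqrt d\,\|v\|_2+\sum_{i\le m}v_i^*\sqrt{\log(em/i)},\qquad \Gamma(v)=\Omega_M(v)+\Big(M\sum_{i>M}(v_i^*)^2\Big)^{1/2}.$$
The last three rows of the table are the orders of $n\Omega_N^2$, $n\Gamma^2$ and $n\Omega_M^2$.

## 4 Debiased Approach to Domain Generalization: Theory

We first reduce the unseen error to a mixture error (Lemma 1). We then define the discrepancy, control its noise (Lemma 2), and state the generalization bound and its converse (Theorems 1 and 2). All new results are proved in the Appendix.

**Lemma 1** ([3, Proposition 3.3], with source $\mathcal D_\pi$). *For all $f,\pi,U$, we have $\mathrm{err}_U(h_f)\le e_\pi(f)+\gamma+\lambda$.*

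If $U=\mathcal D_\pi$, the term $\gamma+\lambda$ can be omitted here and below.

Consider three vectors, with coordinates
$$\theta_i(f)=\sqrt{n_i}\,(e_i(f)-e_\alpha(f)),\quad Y_i(f)=\sqrt{n_i}\,(\hat e_i(f)-\hat e_\alpha(f)),\quad Y_i'(f)=\frac1{\sqrt{n_i}}\sum_j(-1)^j\ell_f(z_{ij}).$$
The true spread of the source errors is $\Delta(f)=\|\theta(f)\|_2$. The vector $Y$ is a noisy observation of $\theta$, while $Y'$ is observable and has mean zero.

Let $S$ consist of $0$ and the numbers $1,2,4,\dots$ not exceeding $M$. Put $\tau_0=0$, $b_0=d+M$ and $\phi_0(y)=y^2$. For $s\ge1$, put
$$\tau_s=K_1\sqrt{\log(eM/s)},\qquad b_s=d+s\log(eM/s),\qquad \phi_s(y)=\int(|y|-\tau_s-u)_+^2\,\chi(u)\,du,$$
where $\chi$ is a fixed smooth probability density supported in $[0,1]$. Write $Q_s(y)=\sum_i\phi_s(y_i)$.

**Definition 2.** The *debiased discrepancy* $\hat\Delta(f)\ge0$ is given by
$$\hat\Delta(f)^2=\sup_{f'\in[f]}\ \max_{s\in S}\ \big(Q_s(Y(f'))-Q_s(Y'(f'))-K_2b_s\big)_+.$$

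To analyze it, let $\mathcal G$ be the class of differences of two members of $\{\ell_f\}\cup\{0\}$. This class is symmetric and $[-1,1]$-valued, and $W(\mathcal G)\le2W+2\le4\sqrt d$. For fixed signs $\omega=(\omega_j)$, put
$$\xi_i^\omega(g)=n_i^{-1/2}\sum_j\omega_j\big(g(z_{ij})-\mathbb E_{\mathcal D_i}g\big).$$

**Lemma 2.** *Fix $\omega$. For each $s\in S$, fix a $C^1$ function $\varphi_s$ that vanishes on $[-\tau_s,\tau_s]$ and satisfies $|\varphi_s'(y)|\le1+2|y|$. With probability at least $1-Ce^{-d}$,*
$$\Big|\sum_i\big(\varphi_s(\xi_i^\omega(g))-\mathbb E\varphi_s(\xi_i^\omega(g))\big)\Big|\le Cb_s\qquad\text{for all }g\in\mathcal G,\ s\in S.$$

We can now state the main result.

**Theorem 1.** *With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$, all $\pi$ and all unseen domains $U$.*

*(a) The unseen error satisfies*
$$\mathrm{err}_U(h_f)\le\min\Big\{\hat e_\pi(f)+C\,\Omega_N(v),\ \ \hat e_\alpha(f)+C\|v\|_2\hat\Delta(f)+C\,\Gamma(v)\Big\}+\gamma+\lambda.$$

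*(b) With $\bar\Delta=\sup_{f'\in[f]}\Delta(f')$, we have $\hat\Delta(f)^2\le\bar\Delta^2+C\sqrt{N+d}\,\bar\Delta$.*

*(c) If the losses within each cell differ by at most $n_{\rm tot}^{-1/2}$ in supremum norm, then $\hat\Delta(f)\le C\Delta(f)$.*

**Remark 1 (comparison with (1)).** Neither branch contains $\hat\epsilon$ or $\Pi_{\mathcal H}\mathcal F$, and both pool the samples. The first branch is a routine sharpening of [3, 4]. The new content is the second branch together with (b) and (c).

Our complexity is worst-case, whereas that in (1) depends on the distribution. For $\pi$ fixed in advance, Lemma 1 and [4, Theorem 1] give a distribution-dependent bound that is termwise smaller than (1). It can be included in the minimum at an extra failure probability $\delta$.

**Remark 2 (the partition).** With one cell, (b) applies to any class, including kernel classes. With fine cells, (c) makes the discrepancy classifier-aware: it vanishes whenever $f$ itself has equal margin losses on the sources, however different the sources are. For a Lipschitz model with $p$ bounded parameters, such a partition has $W^2+\log|\mathcal P|=O(p\log n_{\rm tot})$.

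**Remark 3 (the plug-in barrier).** Take identical sources, $n_i=n$, and a $\{0,1\}$-valued loss with mean $1/2$. By the Paley–Zygmund inequality, each of the events $\pm(\hat e_i-1/2)\ge c/\sqrt n$ has probability at least $1/8$. Consider the mixtures uniform on $\lfloor N/32\rfloor$ sources. With probability tending to one as $N$ grows, $\hat e_\pi$ is too small by $c/\sqrt n$ on one of them and too large by $c/\sqrt n$ on another.

Any bound of the form "$\hat e_\pi$ plus nonnegative terms" therefore has slack at least $c/\sqrt n$ somewhere. Here $\hat\Delta=0$ by (b), so the second branch has slack at most $C(d/N)^{1/4}/\sqrt n$ on all these mixtures when $d\le N$.

The next theorem shows that no other use of the data improves on $\Gamma$, even when $\gamma=\lambda=0$.

**Theorem 2.** *Let $d\ge1$ be any integer and let $n_i=n\ge d+\log(eN)$. There are a finite binary class $\mathcal F$, with $W^2+\log|\mathcal F|\le Cd$, and a distribution $\mathcal D_0$ with the following property.*

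*Let $B(f,\pi)$ be any statistic. Suppose that, whenever some member of $\mathcal F$ has zero margin loss on all sources,*
$$\Pr\big[\mathrm{err}_{\mathcal D_\pi}(h_f)\le B(f,\pi)\text{ for all }f,\pi\big]\ge0.9.$$
*Let all sources equal $\mathcal D_0$, and let $\pi$ have at most $N/32$ nonzero entries. Then, with probability at least $1/2$, some $f$ and some permutation $\pi'$ of $\pi$ satisfy*
$$B(f,\pi')\ge\mathrm{err}_{\mathcal D_0}(h_f)+c\,\Gamma(v).$$

For constant $\delta$ and $n\ge d+N/d+\log(eN)$, this matches Theorem 1 up to a constant, at every such weight profile.

## 5 DeDG: Methodology

Minimizing the second branch of Theorem 1 requires a value of $\|v\|_2$. When the sources share an optimal classifier, one rule serves all mixtures, and its rate is smaller than $\Gamma$.

**Minimax optimization.** Put $\psi_0(y)=y$, and $\psi_s(y)=\mathrm{sign}(y)\phi_s(y)$ for $s\ge1$. An adversary $f'$ challenges $f$ with the score
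$$T(f,f')=\max_{s\in S}\frac1{b_s}\sum_i\psi_s\big(\sqrt{n_i}\,(\hat e_i(f)-\hat e_i(f'))\big).$$
DeDG returns any $\hat f$ that minimizes $\sup_{f'\in\mathcal F}T(f,f')$ to within $1$. No partition is needed, so we take $|\mathcal P|=1$.

**Theorem 3.** *(a) Suppose that one $f^*\in\mathcal F$ minimizes every $e_i$. With probability at least $1-\delta$, for all $\pi$ and $U$,*
$$\mathrm{err}_U(h_{\hat f})\le e_\pi(f^*)+C\,\Omega_M(v)+\gamma+\lambda.$$

*(b) Take $d,n,\mathcal F$ as in Theorem 2. For every $\pi$ and every learner, there are sources with a common Bayes optimal $f^*\in\mathcal F$ such that, with probability at least $1/2$, the output $\hat h$ satisfies*
$$\mathrm{err}_{\mathcal D_{\pi'}}(\hat h)\ge e_{\pi'}(f^*)+c\,\Omega_M(v)$$
*for some permutation $\pi'$ of $\pi$.*

## 6 Conclusion

We obtained a margin bound that holds for all unseen domains and has an optimal remainder. Its gain over plug-in bounds arises when $N\gg d$ and the source errors agree to within less than their sampling noise. For $N\le d$, the three remainders have the same order. The results are statistical: we have not optimized the constants, and we make no claim about computational cost.

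## Appendix

### A. Tools

Besides symmetrization and the inequalities of Hoeffding, McDiarmid and Sudakov–Fernique, we use three published results.

**Convex concentration** (Talagrand; see [15]). A convex $L$-Lipschitz function $F$ of independent $[-1,1]$-valued variables satisfies $\mathbb Ee^{u(F-\mathbb EF)}\le e^{Cu^2L^2}$ for all real $u$.

**Contraction** [16]. Applying a 1-Lipschitz function to each coordinate does not increase $\mathbb E\sup_x\sum_i\sigma_ix_i$. If the function vanishes at zero, it increases $\mathbb E\sup_x|\sum_i\sigma_ix_i|$ by at most a factor $2$.

**Covering** ([17, Theorem 4.4], in the form of [18, Lemma 2]). Let $0<\varepsilon<1/2$. If a subset of $[0,1]^R$ has fat-shattering dimension $D$ at scale $c\varepsilon$, then its $\ell_\infty$ covering number at radius $\varepsilon$ has logarithm at most $CD\log^2(eR/(D\varepsilon))$. This is read as zero if $D=0$.

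We also record three elementary estimates. Take $K_1\ge4$. Then $\sqrt{dN}\le d+M$, and $e^{-\tau_s^2/16}\le s/M$ for $s\ge1$. Hence
$$(1+\tau_s)\sqrt{dN}\,e^{-\tau_s^2/8}\le Cb_s\qquad(s\in S).\tag{3}$$

Hoeffding's inequality gives $\Pr(|\xi_i^\omega(g)|>t)\le2e^{-t^2/2}$. By Cauchy–Schwarz, the functions in Lemma 2 therefore satisfy
$$\mathbb E|\varphi_s(\xi_i^\omega(g))|+\mathbb E\varphi_s(\xi_i^\omega(g))^2\le Ce^{-\tau_s^2/4}.\tag{4}$$

Finally, if $\|x\|_{(j)}^2\le D+j\log(em/j)$ for all $j\le m$, then
$$\sum_{i\le m}v_i^*x_i^*\le\sqrt{2D}\,\|v\|_2+\sqrt2\sum_{i\le m}v_i^*\sqrt{\log(em/i)}.\tag{5}$$
Indeed, $j\log(em/j)$ increases on $[1,m]$. Apply Cauchy–Schwarz on the initial segment where it is at most $D$. Beyond that segment, $(x_j^*)^2\le2\log(em/j)$.

**Lemma 3.** *Let $s\ge1$, and let $\varphi\in C^3$ vanish on $[-\tau_s,\tau_s]$ with $|\varphi'''|\le C$. For all $g,\omega,\omega'$,*
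$$|\mathbb E\varphi(\xi_i^\omega(g))-\mathbb E\varphi(\xi_i^{\omega'}(g))|\le\beta_i:=Cn_i^{-1/2}e^{-\tau_s^2/8},\qquad \tau_s\sum_i\beta_i\le Cb_s.$$
*If $\varphi$ is odd, then $|\mathbb E\varphi(\xi_i^\omega(g))|\le\beta_i$.*

*Proof.* We use Lindeberg's method, changing one sign at a time. Let $X$ be the affected summand and $H$ the sum of the others. Then $\mathbb EX=0$ and $|X|\le2/\sqrt{n_i}$. In $\mathbb E\varphi(H+X)-\mathbb E\varphi(H-X)$, the Taylor terms through order two cancel. The remainder is at most
$$Cn_i^{-3/2}\Pr(|H|>\tau_s-2)\le Cn_i^{-3/2}e^{-\tau_s^2/8}.$$
Sum over at most $n_i$ changes. The bound on $\sum_i\beta_i$ follows from $n_i\ge N/d$ and (3). For odd $\varphi$, take $\omega'=-\omega$. ∎

### B. Proof of Lemma 2

In this section write $\xi=\xi^\omega$, $l(m)=\log(eN/m)$, and
$$r(A)=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{i\in A}\sigma_i\xi_i(g).$$
The function $r$ is monotone and subadditive in $A$.

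**Lemma 4.** *(i) With probability at least $1-e^{-d}$, we have $\|\xi(g)\|_{(m)}^2\le C(d+m\,l(m))$ for all $g$ and $m$.*

*(ii) For fixed $A$ and $t>0$, we have $\Pr\big(r(A)>C\sqrt{d(|A|+t)}\big)\le e^{-t}$.*

*Proof.* (i) For a fixed unit vector $u$, symmetrization and McDiarmid's inequality give
$$\Pr\Big(\sup_g\langle u,\xi(g)\rangle>8\sqrt d+\sqrt{2t}\Big)\le e^{-t}.\tag{6}$$
The unit spheres of the $m$-dimensional coordinate subspaces have $1/2$-nets with at most $(5eN/m)^m$ points in total. Apply (6) to these points with $t=d+m\log(10eN/m)$, and sum over $m$.

(ii) By symmetrization, the moment generating function of $r(A)$ at positive arguments is at most that of $2F(\varepsilon)$. Here the $\varepsilon_{ij}$ are fresh signs and
$$F(h)=\mathbb E_\sigma\sup_g\sum_{i\in A}\sigma_in_i^{-1/2}\sum_jh_{ij}g(z_{ij}).$$
Condition on the examples. Then $F$ is a seminorm, and $\mathbb EF(\varepsilon)\le4\sqrt{d|A|}$.

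To bound its Lipschitz constant, replace the $\sigma_i$ by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$. Let $h_i=(h_{ij})_j$. By Cauchy–Schwarz, the resulting process has increments no larger than those of
$$\sum_{i,j}G_{ij}\|h_i\|_2\,n_i^{-1/2}g(z_{ij}),$$
where the $G_{ij}$ are independent standard Gaussians. Condition on their magnitudes and apply Definition 1. The expected supremum of this last process is then at most $W(\mathcal G)\|h\|_2$. Sudakov–Fernique gives $F(h)\le C\sqrt d\,\|h\|_2$. Convex concentration and Markov's inequality finish the proof. ∎

The next lemma uses Dudley's device of sampling coordinates.

**Lemma 5.** *Fix $t\ge1$, $1\le m\le N$ and $0<\eta\le1/8$, and put $u_i(g)=\min\{|\xi_i(g)|/t,1\}$. With probability at least $1-2e^{-d}m/N$, there is $\mathcal N\subseteq\mathcal G$ with*
$$\log|\mathcal N|\le Cd\eta^{-2}\log^3\frac{eN}{m\eta}$$
*such that each $g$ has a $g'\in\mathcal N$ with $|u_i(g)-u_i(g')|\le\eta$ for all but at most $m$ indices.*

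*Proof.* For large constants $C_3,C_4$, chosen in that order, put
$$q=\log\frac{eN}{m\eta},\quad H=\frac{C_4dq^3}{\eta^2},\quad R=\Big\lceil\frac{4HN}m\Big\rceil,\quad \Lambda=\log\frac{eR}{d\eta},\quad a=\Big\lceil\frac{C_3d\Lambda}{\eta^2}\Big\rceil.$$
Call two functions *separated* if their vectors $u$ differ by more than $\eta$ at more than $m$ indices. A maximal separated family is a suitable $\mathcal N$. It thus suffices to bound the probability that there are $\lceil e^H\rceil$ pairwise separated functions.

Draw $R$ independent uniform indices from $\{1,\dots,N\}$, independently of the data. If such a family exists, then with probability at least $1-2e^{2H}e^{-4H}\ge1/2$ every pair differs by more than $\eta$ at some drawn index. The covering number on the drawn indices at radius $\eta/2$ is then at least $e^H$.

Suppose the corresponding fat-shattering dimension were below $a$. The covering bound increases in $D\le R$, and $\min\{a,R\}\ge d$, so it would give $H\le Ca\Lambda^2$. Since $\Lambda\le\log(5C_4)+6q$, this is false for large $C_4$. Hence some set $A$ of $a$ distinct drawn indices is shattered at scale $c\eta$. By contraction, $r(A)\ge c\eta a$.

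Now condition on the drawn indices instead. They contain at most $(eR/a)^a\le e^{a\Lambda}$ sets of size $a$. For large $C_3$, Lemma 4(ii) shows that each satisfies $r(A)\ge c\eta a$ with probability at most $e^{-2a\Lambda}$. The separated family therefore exists with probability at most $2e^{-a\Lambda}\le2e^{-d}m/N$. ∎

*Proof of Lemma 2.* We first show that, with probability at least $1-Ce^{-d}$ over the data and fresh signs,
$$\sup_g\Big|\sum_i\sigma_i\varphi_s(\xi_i(g))\Big|\le Cb_s\qquad\text{for all }s\in S.\tag{7}$$
If $d\ge N$, this follows from $|\varphi_s(y)|\le1+2y^2$ and Lemma 4(i). So assume $d<N$.

*Step 1: a good event.* Let $m_j=\lceil N2^{-j}\rceil$, and let $J$ be the first $j\ge0$ with $m_j\le2d$. For $j\le J$, we have $d\le m_j\le2N2^{-j}$ and $l(m_j)\le j+1$. By Lemma 4 and a union bound over sets of size $m_j$, there is $C_1\ge1$ such that, with probability at least $1-Ce^{-d}$,
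$$\|\xi(g)\|_{(m_j)}\le C_1\sqrt{m_j(j+1)},\qquad \max_{|A|\le3m_j}r(A)\le C\sqrt{dm_j(j+1)}\tag{8}$$
for all $g$ and $j\le J$.

Put $t_j=2C_1\sqrt{j+1}$ and $\eta_j=1/(8(j+1)^2)$. By (8), fewer than $m_j$ coordinates of $\xi(g)$ exceed $t_j/2$ in absolute value. Apply Lemma 5 with parameters $(t_p,m_j,\eta_j)$ for all $0\le p\le j\le J$. The total failure probability is at most $Ce^{-d}$, and each net at level $j$ has log-size at most $Cd(j+1)^7$. Condition on data for which all these events, and Lemma 4(i), hold.

*Step 2: Lipschitz functions.* Let $\varphi$ be 1-Lipschitz and vanish on $[-t_p,t_p]$, where $p\le J$. We claim that
$$\Pr_\sigma\Big(\sup_g\Big|\sum_i\sigma_i\varphi(\xi_i(g))\Big|>CM2^{-p/3}\Big)\le Ce^{-d}2^{-p}.\tag{9}$$
Use the vectors $u$ with $t=t_p$. Given $g$, let $g_j$ be its approximation at level $j$, for $p\le j\le J$. Define
$$A_j=\Big\{i:u_i(g_j)>1-\frac1{2j+2}\Big\},\qquad B_j=A_j\setminus\bigcup_{p\le j'<j}A_{j'}.$$
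Step 1 gives $|B_p|<m_p$. If $j>p$ and $i\in B_j$, then
$$u_i(g_j)-u_i(g_{j-1})>\frac1{2j(j+1)}\ge\eta_j+\eta_{j-1}.$$
So $i$ is exceptional for one of the two approximations, and $|B_j|\le m_j+m_{j-1}\le3m_j$.

If $\varphi(\xi_i(g))\ne0$, then $u_i(g)=1$. All but at most $m_J$ such indices therefore lie in $A_J\subseteq\bigcup_jB_j$. By (8) and $m_J\le2d$, the remaining indices contribute at most $C\sqrt{dm_J(J+1)}$.

As $g$ varies, $B_j$ ranges over at most $\exp(Cd(j+1)^8)$ sets. For each such set $B$, consider
$$\sup_{g'\in\mathcal G}\Big|\sum_{i\in B}\sigma_i\varphi(\xi_i(g'))\Big|.$$
Its mean is at most $2r(B)$, by contraction. It is convex in $\sigma$, and $C\sqrt{m_j(j+1)}$-Lipschitz by (8). Convex concentration and a union bound make all these suprema at most $C\sqrt{dm_j}(j+1)^5$, except with probability $e^{-d}2^{-j}$. Summing over $j\ge p$ proves (9).

For $p=0$, (9) holds under the weaker assumption $\varphi(0)=0$. To see this, use the single set $B=\{1,\dots,N\}$.

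*Step 3: quadratic growth.* Let $[y]_t$ be $y$ clipped to $[-t,t]$, and write
$$\varphi_s(y)=\varphi_s([y]_{t_0})+\sum_{j<J}\big(\varphi_s([y]_{t_{j+1}})-\varphi_s([y]_{t_j})\big)+\big(\varphi_s(y)-\varphi_s([y]_{t_J})\big).$$
The first term is $C$-Lipschitz. The $j$th middle term is $C\sqrt{j+1}$-Lipschitz and vanishes on $[-t_j,t_j]$. For $s=0$, (9) bounds their total contribution by $CM$.

For $s\ge1$, put $p=\lceil4\log_2(M/s)\rceil$. For large $K_1$ we have $\tau_s\ge t_p$, so the first term and the middle terms with $j<p$ vanish. The other middle terms contribute at most $CM2^{-p/4}\le Cs$. The failure probabilities sum over $s$ to at most $Ce^{-d}$.

The last term is at most $2y^2$ in absolute value, and it vanishes unless $|y|>\max\{t_J,\tau_s\}$. Note that $l(x)\le2\log(eM/x)$ for $x\le d$, because $M^2\ge dN$. There are two cases.

- If $s=0$ or $s\ge d$, at most $2d$ coordinates contribute. Their total is at most $Cd\,l(d)\le Cb_s$.
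- If $1\le s<d$, suppose $m$ coordinates exceed $\tau_s$ in absolute value, with sum of squares $Z$. If $m\le s$, Lemma 4(i) gives $Z\le Cb_s$. Otherwise it gives $Z\le Cd+Cm\log(eM/s)$. Since $Z\ge m\tau_s^2$, the right side is at most $Cd+Z/2$ for large $K_1$.

This proves (7).

*Step 4: removing the signs.* Let $Z(s,g)$ be the centered sum in the lemma divided by $b_s$, and let $Z'$ be an independent copy. By (3), (4) and Chebyshev's inequality, $\Pr(|Z(s,g)|\le C)\ge1/2$ for each $(s,g)$. Hence
$$\Pr(\sup|Z|>C+2x)\le2\Pr(\sup|Z-Z'|>2x)\le4\Pr\Big(\sup_{s,g}b_s^{-1}\Big|\sum_i\sigma_i\varphi_s(\xi_i(g))\Big|>x\Big).$$
Now apply (7). ∎

### C. Proof of Theorem 1

The events used below fail with total probability at most $Ce^{-d}$, which is at most $\delta$ for large $K_0$. Write $\xi=\xi^\omega(\ell_f)$ with $\omega\equiv1$. Since each $n_i$ is even, $Y'(f)=\xi^{\omega'}(\ell_f)$ with $\omega'_j=(-1)^j$.

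*First branch.* We have $e_\pi-\hat e_\pi=-\langle v,\xi\rangle$. Apply Lemma 4(i), then (5) with $m=N$, then Lemma 1.

*Centering.* With $u=(\sqrt{\alpha_i})_i$, we have $Y=\theta+\xi-\langle u,\xi\rangle u$. By (6), for all $f$,
$$\|Y-\theta-\xi\|_2\le C\sqrt d,\qquad |\hat e_\alpha-e_\alpha|\le C\sqrt{d/n_{\rm tot}}\le C\sqrt d\,\|v\|_2.\tag{10}$$
The last step uses $1=\sum_iv_i\sqrt{n_i}\le\|v\|_2\sqrt{n_{\rm tot}}$.

*Expectations.* For fixed $f$ and $s$, put
$$\mu^2=\mathbb EQ_s(\theta+\xi),\qquad \nu^2=\mathbb EQ_s(Y'),\qquad V_s(f)=\sum_i(|\theta_i|-3\tau_s)_+^2.$$
We claim that
$$\tfrac14V_s(f)-Cb_s\le\mu^2-\nu^2\le2\Delta(f)^2+Cb_s.\tag{11}$$
For $s=0$, the middle expression equals $\Delta(f)^2$. For $s\ge1$, put $w_i=(|\theta_i|-3\tau_s)_+$. Since $0\le\phi_s''\le2$, the quantity
$$\phi_s(\theta_i+\xi_i)-\phi_s(\xi_i)-\theta_i\phi_s'(\xi_i)$$
lies in $[0,\theta_i^2]$. It is at least $w_i^2$ when $|\xi_i|\le\tau_s$, an event of probability at least $1/2$.

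Lemma 3 gives $|\mathbb E\phi_s'(\xi_i)|\le\beta_i$ and $|\mathbb E\phi_s(\xi_i)-\mathbb E\phi_s(Y_i')|\le\beta_i$. Also,
$$|\theta_i|\beta_i\le\min\{3\tau_s\beta_i+w_i^2/4+\beta_i^2,\ \theta_i^2+\beta_i^2\}.$$
Summing over $i$, with $\beta_i\le C$, proves (11).

*Concentration.* For each cell $P$ and each $s$, fix a nonrandom $f_{P,s}\in P$ that maximizes $V_s$ on $P$ to within $1$.

The function $\sqrt{Q_s}$ is convex and 1-Lipschitz, being an $L_2$ norm of nonnegative convex 1-Lipschitz functions of the coordinates. The vectors $\xi$ and $Y'$ are affine 1-Lipschitz functions of the individual losses. Put $t=2d+\tau_s^2$. Convex concentration and (10) give, at every $f_{P,s}$,
$$\big|\sqrt{Q_s(Y)}-\mu\big|+\big|\sqrt{Q_s(Y')}-\nu\big|\le C\sqrt t.\tag{12}$$
Here the means may be replaced by $\mu$ and $\nu$ because the variances are bounded by a constant. The union bound costs $C|\mathcal P|\sum_se^{-t}\le Ce^{-d}$.

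By (3) and (4), $\nu\sqrt t+t\le Cb_s$. Put $E=\mu^2-\nu^2$, so that $\mu\le\nu+\sqrt{E_+}$. Then (12) implies
$$|Q_s(Y)-Q_s(Y')-E|\le C\sqrt t\,(\mu+\nu)+Ct\le\tfrac12E_++Cb_s.\tag{13}$$

*Second branch.* Combine (11) and (13) at $f_{[f],s}$ with Definition 2. For all $f$ and $s$,
$$V_s(f)\le C(\hat\Delta(f)^2+b_s).$$
For $s\ge1$, we have $\|\theta\|_{(s)}^2\le2V_s(f)+18s\tau_s^2$. Rounding $j$ down to a power of two, and using $s=0$ for the full norm, gives
$$\|\theta\|_{(j)}^2\le C\big(\hat\Delta(f)^2+d+j\log(eM/j)\big)\quad(j\le M),\qquad \|\theta\|_2^2\le C(\hat\Delta(f)^2+d+M).$$
Bound $\sum_iv_i^*\theta_i^*$ by (5) on the first $M$ terms and by Cauchy–Schwarz on the rest. This yields
$$e_\pi-e_\alpha=\langle v,\theta\rangle\le C\|v\|_2\hat\Delta(f)+C\Gamma(v).$$
Now (10) and Lemma 1 prove (a).

*Part (b).* Apply Lemma 2 with both sign sequences. By Lemma 3 for $s\ge1$, equality of variances for $s=0$, and (4), all $f'$ and $s$ satisfy
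$$|Q_s(\xi)-Q_s(Y')|\le Cb_s,\qquad Q_s(\xi)\le C(Ne^{-\tau_s^2/4}+b_s).$$
Thus $Q_s(\xi)\le C(N+d)$, and $\sqrt{d\,Q_s(\xi)}\le Cb_s$ by (3). By (10),
$$\sqrt{Q_s(Y)}\le\sqrt{Q_s(\xi)}+\Delta(f')+C\sqrt d.$$
Squaring gives
$$Q_s(Y)-Q_s(Y')\le\Delta(f')^2+C\sqrt{N+d}\,\Delta(f')+Cb_s.$$
These constants do not depend on $K_2$, so a large $K_2$ proves (b).

*Part (c).* Within a cell, each of $\theta,Y,Y'$ varies by at most $1$ in Euclidean norm. So (12) and (13) hold throughout the cell, with $\mu,\nu$ those of $f_{P,s}$. By the upper bound in (11), every $f'\in[f]$ satisfies
$$Q_s(Y(f'))-Q_s(Y'(f'))\le C\Delta(f)^2+Cb_s.$$
Again the constants do not depend on $K_2$, and (c) follows. ∎

### D. Proof of Theorem 3(a)

Take $\omega\equiv1$. Each $\psi_s$ is odd, and $\psi_0$ is linear. By Lemmas 2 and 3, with probability at least $1-\delta$,
$$\Big|\sum_i\psi_s(\xi_i(g))\Big|\le Cb_s\qquad\text{for all }g,s.$$
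Since $\psi_s$ is nondecreasing and $e_i(f^*)\le e_i(f')$, we get $T(f^*,f')\le C$ for every $f'$. Hence $T(\hat f,f^*)\le C+1$.

Put $x_i=\sqrt{n_i}(e_i(\hat f)-e_i(f^*))\ge0$ and $g=\ell_{\hat f}-\ell_{f^*}$. Then
$$\sum_i\big(\psi_s(\xi_i(g)+x_i)-\psi_s(\xi_i(g))\big)\le Cb_s.$$
For $s\ge1$, we have $\psi_s'(y)\ge2(|y|-2\tau_s)_+$. The integral of this lower bound over an interval of length $x_i$ is least when the interval is centered at zero. The $i$th summand is therefore at least $\frac12(x_i-4\tau_s)_+^2$.

It follows that $\|x\|_{(s)}^2\le Cb_s$. After rounding to powers of two, (5) gives $\sum_{i\le M}v_i^*x_i^*\le C\Omega_M(v)$.

If $M<N$, then $d\le M$, and the level $s=0$ gives $\|x\|_1\le CM$. Hence
$$\sum_{i>M}v_i^*x_i^*\le CMv_M^*\le C\Omega_M(v).$$
Since $e_\pi(\hat f)-e_\pi(f^*)=\langle v,x\rangle$, Lemma 1 completes the proof. ∎

### E. Proofs of the lower bounds

**Lemma 6.** *Let $n_i=n\ge d+\log(eN)$, and fix $\pi$. In each case below there is a random $\vartheta\in[-\sqrt n,\sqrt n]^N$ with $\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}\le e^d$, where $\vartheta'$ is an independent copy.*

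*(i) If $\pi$ has at most $N/32$ nonzero entries, then with probability at least $3/4$ some permutation $v'$ of $v$ satisfies $\langle v',\vartheta\rangle\ge c\Gamma(v)$.*

*(ii) For any $\pi$, the same holds with $\Omega_M$ in place of $\Gamma$, and with $\vartheta\ge0$.*

*Proof.* If $\sqrt d\|v\|_2$ is at least half of the remainder in question, take $\vartheta=\sqrt d\,v/\|v\|_2$. Assume otherwise.

Put $p_i=\sqrt{\log(eM/i)}$ for $i\le M$. For $i>M$, put $p_i=0$ in case (ii). In case (i), put $p_i=\min\{1,\sqrt Mv_i^*/w\}$, where $w^2=\sum_{i>M}(v_i^*)^2$, with $p_i=0$ if $w=0$.

The sequence $p$ is nonincreasing, and $\sum_iv_i^*p_i$ is at least a constant times the remainder. In case (ii) this is immediate. In case (i), either the minimum never truncates, so that the tail contributes $\sqrt Mw$, or
$$\sqrt Mw\le Mv_{M+1}^*\le\sum_{i\le M}v_i^*.$$

Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $(0,1)$, and let $c_0\le1$ be a small constant. In case (ii), put $\vartheta_i=c_0p_{\lceil N\zeta_i/16\rceil}$. In case (i), use this formula when $\zeta_i\le1/2$, and put $\vartheta_i=-c_0p_{\lceil N(1-\zeta_i)/16\rceil}$ otherwise.

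By Chernoff's bound, the order statistics satisfy $\zeta_{(i)}\le16i/N$ for all $i$ with probability at least $1-\sum_{i\ge1}e^{-2i}>3/4$. On this event, assign $v_i^*$ to the index of $\zeta_{(i)}$. Then $\langle v',\vartheta\rangle\ge c_0\sum_iv_i^*p_i$.

It remains to bound the exponential moment. In case (i), symmetry and $\cosh x-1\le x^2e^{|x|}$ give
$$\mathbb Ee^{\vartheta_1\vartheta_1'}-1\le\big(\mathbb E\vartheta_1^2e^{\vartheta_1^2/2}\big)^2.$$
In case (ii), $e^x-1\le xe^x$ gives the bound $(\mathbb E\vartheta_1e^{\vartheta_1^2/2})^2$. We have $\sum_ip_i^2e^{p_i^2/2}\le CM$, and $p_i\le p_i^2$ in case (ii). So both bounds are at most $Cc_0^2M^2/N^2$. Since $M^2\le4dN$, independence gives $\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}\le e^d$ for small $c_0$. ∎

Both lower bounds use one class. Let $J=\lceil e^{8d}\rceil$, let the inputs be $x\in\{\pm1\}^J$ with $x_0=1$, and let the labels be $\pm1$. Put $f_j(x,y)=\rho yx_j$ for $0\le j\le J$. Then $\ell_{f_j}=\mathbf 1\{y\ne x_j\}$, and $W^2\le2\log(J+1)$ by Massart's finite class bound.

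*Proof of Theorem 2.* Let the label always be $+1$, so that $f_0$ has zero loss. Under $\mathcal D_0$, the input is uniform.

For the alternative, draw $j\in\{1,\dots,J\}$ uniformly, and draw $\vartheta$ from Lemma 6(i). In source $i$, give $x_j$ mean $-\vartheta_i/\sqrt n$, and leave the other coordinates independent and uniform. Then
$$\mathrm{err}_{\mathcal D_{\pi'}}(h_{f_j})=\tfrac12+\tfrac12\langle v',\vartheta\rangle.$$
Under this mixture of alternatives, the event
$$\max_{j\ge1}\max_{\pi'}B(f_j,\pi')\ge\tfrac12+c\Gamma(v)$$
has probability at least $0.75-0.1$.

Likelihood ratios for different $j$ are independent under $\mathcal D_0$. The $\chi^2$ divergence of the mixture from the null is therefore
$$\frac1J\Big(\mathbb E\prod_i(1+\vartheta_i\vartheta_i'/n)^n-1\Big)\le e^{-7d}.$$
The total variation distance is below $0.02$, so the event has probability above $1/2$ under the null. There, every $f_j$ with $j\ge1$ has error $1/2$. ∎

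*Proof of Theorem 3(b).* Draw $j$ as before, and draw $\vartheta$ from Lemma 6(ii). In source $i$, let $x$ be uniform and let $\mathbb E[y\mid x]=\vartheta_ix_j/\sqrt n$. Then $f_j$ is Bayes optimal on all sources. The excess error of $\hat h$ on $\mathcal D_{\pi'}$ equals
$$\langle v',\vartheta\rangle\Pr_x(\hat h(x)\ne x_j).$$

Let $P_j$ be the law of the sample given $j$, and $P_0$ its law when $\vartheta=0$. Then
$$\mathrm{KL}(P_j\|P_0)\le\log\big(1+\chi^2(P_j\|P_0)\big)\le\log\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}\le d.$$
At most one $j$ satisfies $\Pr_x(\hat h(x)\ne x_j)<1/4$. By Fano's inequality, the true $j$ does so with probability at most $(d+\log2)/(8d)<1/4$.

So with probability at least $1/2$, the excess error is at least $c\Omega_M(v)$ for some $\pi'$. The same then holds for some fixed $(j,\vartheta)$. ∎
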